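# The cost in scenarios of coordinating agents by prices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study scenario programs in which $m$ agents with private datasets share $p$ resources. Dual decomposition and Dantzig–Wolfe methods solve such programs by averaging the agents' best responses to prices. We determine the best feasibility certificate that a method of this kind can carry, for linear programs with arbitrary polytopic local constraints and with local ties broken by a fixed convex rule. With $n$ variables and $\bar N$ scenarios per agent, the best violation level is $(m+p)n/\bar N$ to first order, provided this quantity is small and $n\gg 1+p/m$. If all agents use the same prices and averaging weights, it is $m(p+1)n/\bar N$, provided this is small and $n\gg p$. A centrally tie-broken optimum attains $mn/\bar N$. The lower bounds hold for every choice of prices and weights. They show that the support-rank certificate of Falsone et al. (2020) does not in general extend to these methods when the optimum is not unique.

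## 1. INTRODUCTION

Agents that compete for shared resources are often coordinated through prices. Each agent optimizes its own cost plus the price of what it consumes, and a joint decision is recovered by averaging these responses. Local constraints and data are never disclosed. When the local constraints are built from samples, however, the recovered decision must also be reliable for unseen values of the uncertainty.

We consider the constraint-coupled scenario program

$$
\mathrm P_N:\quad \min_{x_1,\dots,x_m}\ \sum_{i=1}^m f_i(x_i)\quad\text{subject to}\quad x_i\in C_i:=X_i^0\cap\bigcap_{\delta\in S_i}X_i(\delta),\qquad \sum_{i=1}^m g_i(x_i)\le 0,
$$

where $x_i\in\mathbb R^{n_i}$ and $g_i$ takes values in $\mathbb R^p$, $p\ge1$. The list $S_i$ contains $N_i\ge1$ scenarios drawn from a probability $\mathbb P$ on $\Delta$, independently within and across agents. We write $S=(S_1,\dots,S_m)$, denote its law by $\mathbb P^N$, and set $N_{\min}=\min_iN_i$. The violation probability of a decision is

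$$V(x)=\mathbb P\{\delta:\ x_i\notin X_i(\delta)\text{ for some }i\}.$$

Theorem 3 of Falsone et al. (2020) certifies the solution of $\mathrm P_N$, with confidence $1-\sum_i\beta_i$, at the level

$$\sum_{i=1}^m\left[1-\left(\beta_i\Big/\tbinom{N_i}{n_i}\right)^{1/(N_i-n_i)}\right]. \tag{1}$$

Up to logarithms this is $\sum_i n_i/N_i$, whatever the value of $p$. The bound is valid for a unique optimum, or for one selected by a global convex tie-break. That paper also attaches it to the optimum returned by any distributed algorithm, and proposes the dual decomposition method of Falsone et al. (2017) for the purpose.

Our goal is to find how much of this certificate a price-based method can retain. For linear programs with a fixed convex rule for local ties, we obtain the following first-order levels when $n_i=n$ and $N_i=\bar N$. The precise regimes are given in Corollary 1.

| Optimal decision | Violation level |
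|---|---|
| Selected by a global tie-break | at most $mn/\bar N$ |
| Best recovery from price responses | $(m+p)n/\bar N$ |
| Best recovery with common prices and weights | $m(p+1)n/\bar N$ |

For the last two rows we prove both a lower bound and a matching upper bound. The lower bounds hold even if the method knows $\mathbb P$ and has unlimited computation and communication. For arbitrary $n_i$, $N_i$ and $p$, we also determine the best worst-case expected violation of a price-based optimum up to an absolute constant.

Earlier work bounds the risk of a decision rule in terms of the number of scenarios that determine it (Calafiore and Campi, 2006; Campi and Garatti, 2008; Schildbach et al., 2013). Garatti et al. (2026) substantially improve the multi-agent bounds for consistent, non-degenerate rules, and Calafiore (2026) gives sharp single-dataset bounds for ordered rules. These results do not say how many determining scenarios a decomposition method must incur. Margellos et al. (2018) regard a deterministic algorithm as a tie-break in itself, while Pantazis et al. (2020) certify a whole feasible polytope a posteriori. Overfitting of particular algorithms has been studied in stochastic convex optimization, where examples store the sample in spare coordinates (Schliserman et al., 2024). Our example shares that idea. We know of no earlier bound on the best certificate available to price-based methods.

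Section 2 defines price-based decisions and proves the bounds. Section 3 applies them to distributed algorithms and treats unique optima and nonlinear programs under finite price sets. Section 4 lists what remains open.

## 2. PRICE-BASED SCENARIO DECISIONS

We work under the following assumption and, as usual, take measurability for granted.

**Assumption 1** (linearity and well-posedness).

1. The functions $f_i$ and $g_i$ are affine.
2. The sets $X_i^0$ and $X_i(\delta)\subseteq X_i^0$ are polytopes, with any number of facets.
3. $\mathrm P_N$ is feasible for all finite datasets.

Fix a non-constant convex tie-break function $h_i:\mathbb R^{n_i}\to\mathbb R$ for each agent, such as the squared norm or the first coordinate. Let $\prec_i$ order the points $z\in\mathbb R^{n_i}$ by comparing the vectors $(h_i(z),z)$ lexicographically. The *response* $r_i(\lambda)$ to a price $\lambda\in\mathbb R^p_+$ is the $\prec_i$-first minimizer of $f_i+\lambda^\top g_i$ over $C_i$. A decision $x$ is called

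- **(a)** *price-based* if $x_i\in\operatorname{conv}\{r_i(\lambda):\lambda\ge0\}$ for every $i$;
- **(b)** *synchronized* if $x\in\operatorname{conv}\{(r_1(\lambda),\dots,r_m(\lambda)):\lambda\ge0\}$.

Each face of $C_i$ yields at most one response, so both sets of decisions are closed. They therefore contain the limits of averaging schemes as well as their iterates.

Let $J^*$ be the optimal value of $\mathrm P_N$. We call $x$ *$\gamma$-optimal* if $\sum_if_i(x_i)\le J^*+\gamma$ and every entry of $\sum_ig_i(x_i)$ is at most $\gamma$.

### 2.1 Lower bound

The example forces agent $i$ to mix $k_i$ responses. Each response uses almost all of the $n_i$ coordinates to fit its own scenarios. A further $2k_i$ coordinates make the mixture infeasible as soon as one of its components is.

Define $D(n,1)=n$, and $D(n,k)=k(n-2k)$ for $k\ge2$.

**Theorem 1.** Fix $m,p$ and $n_i,N_i,h_i$. Choose integers $k_i\ge1$ with $D(n_i,k_i)>0$, and let

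$$\Psi=\sum_{i=1}^m\frac{D(n_i,k_i)}{N_i+1}.$$

**(a)** If $\sum_i(k_i-1)\le p$, there exist $\gamma>0$ and a program satisfying Assumption 1, with $\Delta$ finite, for which the following holds. For every $S$, all $\gamma$-optimal price-based decisions have the same violation probability $V^\circ(S)$. Moreover, $\mathbb EV^\circ\ge\Psi/(1+\Psi)$ and, for all $\beta\in(0,1)$,

$$\mathbb P^N\left\{V^\circ\ge\frac{\Psi}{1+\Psi}-2\sqrt{\frac{\Psi\ln(1/\beta)}{N_{\min}}}\right\}\ge1-\beta. \tag{2}$$

**(b)** If $k_1=\dots=k_m\le p+1$, the same conclusions hold for synchronized decisions.

**Proof.** *Local sets.* We drop the agent index where possible. Let $M$ be a large integer. If $k\ge2$, put $q=n-2k$ and

$$c(w)=\sum_{j=1}^q(M+1)^{j-1}w_j .$$

This function is linear, strictly increasing in each coordinate, and injective on $\{0,\dots,M\}^q$. For each *mode* $l\in\{1,\dots,k\}$ and each $w\in\{0,\dots,M\}^q$, define

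$$v(l,w)=\big(e_l,\ c(w)e_l,\ c(w)^2,\ w\big)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R^q,$$

where $e_l$ is the $l$-th unit vector. Denote the four groups of coordinates by $(y,u,s,w)$. These points lie in the hyperplane $\sum_ly_l=1$, which has dimension $n$. We identify it with $\mathbb R^n$ by an affine bijection chosen below.

If $k=1$, put $q=n$ and $v(1,w)=w$, and let $y\equiv1$ and $s=c(w)$. In both cases $X_i^0$ is the convex hull of the points $v(l,w)$.

A *type* is a triple $(i,l,j)$ with $l\le k_i$ and $j\le q_i$, so agent $i$ has $D(n_i,k_i)$ types. A scenario $\delta=(i,l,j,\zeta)$ consists of a type and a level $\zeta\in\{1,\dots,M\}$. It has probability $\mu_i/M$, where $\mu_i=1/((N_i+1)\Psi)$. These probabilities sum to one. For such a scenario set

$$X_i(\delta)=\operatorname{conv}\{v(l',w):\ l'\ne l\ \text{ or }\ w_j\ge\zeta\},$$

and $X_{i'}(\delta)=X_{i'}^0$ for $i'\neq i$.

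*Cost and coupling.* In case (a), let $\xi$ be the vector with entries $1/k_i-y_{i,l}$, for all $i$ and $l<k_i$. In case (b), let its entries be $1/k-\frac1m\sum_iy_{i,l}$, for $l<k$. In both cases $\xi$ has at most $p$ entries. Let $\sigma$ be their sum.

The total cost is $-\sigma$, and the coupling constraints are

$$\xi+\sigma\mathbf 1\le0,$$

with any unused rows set to $-1\le0$. These expressions split into functions $f_i,g_i$ that are affine in $y_i$ alone. In case (b) we take the same functions for all agents.

The points $v(l,(M,\dots,M))$ satisfy every local constraint, and their uniform mixtures give $\xi=0$. Hence Assumption 1 holds. Summing the rows of $\xi+\sigma\mathbf 1\le 0$ gives $\sigma\le0$, so $J^*=0$.

*Responses.* Let $w^*_{l,j}$ be the largest level of type $(i,l,j)$ in $S_i$, or $0$ if there is none. Then $v_l^*=v(l,w_l^*)$ belongs to $C_i$.

Suppose that $z\in C_i$ has $y(z)=e_l$. Every representation of $z$ uses only points of mode $l$, so the sampled constraints give $w(z)\ge w_l^*$. For $k\ge2$, Jensen's inequality yields

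$$s(z)\ge c(w(z))^2\ge c(w_l^*)^2 .$$

Since $c$ is injective on the grid, equality holds throughout only at $z=v_l^*$. Thus $v_l^*$ is the unique minimizer of $s$ on $C_i\cap\{y=e_l\}$. For $k=1$ the same conclusion is immediate.

The local Lagrangian is affine in $y$, and $y$ ranges over the whole simplex on $C_i$. Its set of minimizers is therefore

$$C_i^A=\{z\in C_i:\ y_l(z)=0\text{ for }l\notin A\}$$

for a nonempty set $A$ of modes determined by the price. Minimizing first $\sum_ll\,y_l$ and then $s$ over $C_i^A$ gives the single point $v^*_{\min A}$. Only finitely many polytopes $C_i^A$ occur as the data vary. Hence, for $R$ large, the affine function $\tau=s+R\sum_ll\,y_l$ has $v^*_{\min A}$ as its unique minimizer on each of them.

We now choose the identification with $\mathbb R^n$. Since $h_i$ is convex and non-constant, it has a nonzero gradient at some point $z^0$. Take an affine bijection $Q$ onto $\mathbb R^n$ with $\nabla h_i(z^0)^\top Q(z)=\tau(z)$, and identify $z$ with $z^0+\eta Q(z)$.

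As $\eta\downarrow0$, the subgradients of $h_i$ on the image of $X_i^0$ converge to $\nabla h_i(z^0)$. For small $\eta$, a subgradient at $v^*_{\min A}$ therefore has positive inner product with the direction to every other vertex of $C_i^A$. So $v^*_{\min A}$ is the unique minimizer of $h_i$ on $C_i^A$.

Every response is thus one of $v_1^*,\dots,v_k^*$, and every price-based decision has the form

$$x_i=\sum_l y_{i,l}\,v^*_{l}. \tag{3}$$

In case (b), all agents choose the same mode at the same price. A synchronized decision then has $y_1=\dots=y_m$.

*All modes are used.* Let $\gamma=1/(2(p+1)^2)$. A $\gamma$-optimal decision has $\sigma\ge-\gamma$, so each entry of $\xi$ is at most $2\gamma$. Any partial sum of the entries is then at least $-(2p+1)\gamma$. In both cases it follows that

$$y_{i,l}\ge \frac1{k_i}-2\gamma>0\quad(l<k_i),\qquad y_{i,k_i}\ge\frac1{k_i}-(2p+1)\gamma>0 .$$

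*Violation.* For $k\ge2$ we use the squaring device behind neighborly polytopes (Gale, 1963). The linear function

$$s-2\sum_lc(w_l^*)u_l+\sum_lc(w_l^*)^2y_l$$

equals $(c(w)-c(w_l^*))^2$ at $v(l,w)$, and it vanishes at $x_i$. Consequently (3) is the only representation of $x_i$ as a convex combination of the points $v(l,w)$.

All weights in (3) are positive. So $x_i$ violates the scenario $(i,l,j,\zeta)$ exactly when $\zeta>w^*_{l,j}$, which is also true for $k=1$. Restoring the agent index,

$$V(x)=V^\circ:=\sum_{(i,l,j)}G_{i,l,j},\qquad G_{i,l,j}=\mu_i\,\frac{M-w^*_{i,l,j}}{M}.$$

*Probability estimates.* For $a\in\{0,\mu_i/M,\dots,\mu_i\}$, the event $G_{i,l,j}\ge a$ has probability $(1-a)^{N_i}$. Thus $G_{i,l,j}$ is distributed as a $\mathrm{Beta}(1,N_i)$ variable, capped at $\mu_i$ and rounded down to this grid. This gives

$$\mathbb EG_{i,l,j}\ge\frac{1-e^{-1/\Psi}}{N_i+1}-\frac{\mu_i}M,\qquad \mathbb EG_{i,l,j}^2\le\frac2{(N_i+1)^2}.$$

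Hence $\mathbb EV^\circ\ge\Psi(1-e^{-1/\Psi})-1/M$, which exceeds $\Psi/(1+\Psi)$ for $M$ large.

Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, for nonnegative nondecreasing functions of disjoint groups of counts, the mean of the product is at most the product of the means. For $\theta>0$, this applies to the variables $e^{-\theta G_{i,l,j}}$ of each agent. Independence across agents and the inequality $e^{-a}\le1-a+a^2/2$, $a\ge0$, then give

$$\mathbb Ee^{-\theta V^\circ}\le\exp\big(-\theta\,\mathbb EV^\circ+\theta^2\Psi/N_{\min}\big).$$

Markov's inequality, optimized over $\theta$, yields (2). ∎

In this example the method has no useful choice to make. Every nearly optimal decision it can assemble from responses has the same violation probability.

### 2.2 Matching upper bound

A basic solution of the master problem of Dantzig and Wolfe (1960) uses at most $m+p$ responses. This alone gives no certificate, because the prices that generate those responses may depend on all the data. We select a basic solution that is determined, as a whole, by at most $n_i$ scenarios for each response of agent $i$.

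The first lemma is the standard Helly argument of scenario theory.

**Lemma 1.** Let $\phi$ be a finite list of real-valued convex functions. Let $z^*$ minimize $(\phi(z),h_i(z),z)$ lexicographically over $C_i$. Then some sublist of at most $n_i$ scenarios gives the same minimizer.

**Proof.** The set $L$ of points of $X_i^0$ with a lexicographically smaller vector is convex and disjoint from $C_i$. By Helly's theorem, at most $n_i+1$ of the sets $L$ and $X_i(\delta)$, $\delta\in S_i$, already have empty intersection. One of them is $L$, since all the others contain $z^*$. ∎

*A lexicographic recovery rule.* A *mixture* $\alpha$ assigns weights $\alpha(i,z)\ge0$ to finitely many pairs $(i,z)$ with $z\in C_i$, with total weight one for each agent. Its *atoms* are the pairs of positive weight, and its decision is $x_i=\sum_z\alpha(i,z)z$. It is *admissible* if this decision satisfies the coupling constraints.

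Order the pairs first by $i$ and then by $\prec_i$. Of two mixtures, prefer the one with lower cost. At equal cost, prefer the one with more weight on the first pair where they differ. This preference does not depend on the data.

**Lemma 2.** Under Assumption 1 there is a most preferred admissible mixture $\alpha^*(S)$. Its decision is optimal for $\mathrm P_N$, and its atoms are responses. If agent $i$ has $k_i$ atoms, then

$$1\le k_i\le n_i+1,\qquad \sum_i(k_i-1)\le p. \tag{4}$$

Moreover, there are sublists $B_i\subseteq S_i$ with $|B_i|\le k_in_i$ such that $\alpha^*(S')=\alpha^*(S)$ whenever $B_i\subseteq S_i'\subseteq S_i$ for all $i$.

**Proof.** *Construction.* We proceed as in a pulling triangulation (see De Loera et al., 2010). Define the columns

$$a(i,z)=(f_i(z),g_i(z),e_i)\in\mathbb R^{1+p+m},$$

and let the slack vectors $o_0,\dots,o_p$ be the first $p+1$ unit vectors. Let $K$ be the polyhedral cone generated by the slack vectors and the columns with $z\in C_i$. It contains $b_0=(J^*,0,\mathbf 1)$.

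For $b_t\in K$, let $F_t$ be the face of $K$ having $b_t$ in its relative interior. Stop if the last $m$ entries of $b_t$ vanish. Otherwise $F_t$ contains a column. Let $(i_t,z_t)$ be the first pair whose column $a_t$ lies in $F_t$, which exists by compactness. Set

$$\alpha_t=\max\{\omega\ge0:\ b_t-\omega a_t\in K\},\qquad b_{t+1}=b_t-\alpha_ta_t .$$

Then $0<\alpha_t<\infty$ and $F_{t+1}\subseteq F_t$. Maximality gives $a_t\notin F_{t+1}$. Since $F_{t+1}=K\cap\operatorname{span}F_{t+1}$, the columns $a_t$ are linearly independent. The pairs $(i_t,z_t)$ increase strictly with $t$.

Optimality of $J^*$ implies $o_0\notin F_0$, so $\dim F_0\le m+p$. The procedure therefore stops after at most $m+p$ steps. The final residual is a nonnegative combination of slack vectors, so the weights $\alpha_t$ form an admissible mixture $\alpha$ of optimal cost. The columns of agent $i$ span a space of dimension at most $n_i+1$. This proves (4).

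*The atoms are responses.* Choose a linear function $\pi_t$ that is nonnegative on $K$ and vanishes there exactly on $F_t$. Since $o_0\notin F_t$, we may normalize it so that $\pi_t(o_0)=1$. With $\lambda_t=(\pi_t(o_1),\dots,\pi_t(o_p))\ge0$,

$$\pi_t(a(i,z))=f_i(z)+\lambda_t^\top g_i(z)+\text{const}_{i,t}.$$

For $i=i_t$, the minimizers over $C_i$ are exactly the points whose columns lie in $F_t$. Hence $z_t=r_{i_t}(\lambda_t)$.

*The sublists.* Put $\Pi_t=(\pi_0,\dots,\pi_t)$. The point $z_t$ minimizes $(\Pi_t(a(i_t,z)),h_{i_t}(z),z)$ lexicographically over $C_{i_t}$, and $\Pi_t(a_t)=0$. Lemma 1 gives at most $n_{i_t}$ scenarios that preserve this minimizer. Let $B_i$ collect these scenarios over the atoms of agent $i$.

Take $S'$ as in the statement, with local sets $C_i'\supseteq C_i$. For $z\in C'_{i_t}$,

$$\Pi_t(a(i_t,z))\ge_{\rm lex}0,\quad\text{and equality implies }z_t\preceq_{i_t}z. \tag{5}$$

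Every agent $i\ge i_t$ has an atom of index at least $t$. Truncating (5) for that atom gives $\Pi_t(a(i,z))\ge_{\rm lex}0$ for all $z\in C_i'$. Also, $\Pi_t$ is nonnegative on the slack vectors and $\Pi_t(b_t)=0$. A sum of lexicographically nonnegative vectors vanishes only if all its terms do. We conclude:

(∗) If $b_t$ is a positive combination of slack vectors and columns $a(i,z)$ with $i\ge i_t$ and $z\in C'_i$, then $\Pi_t$ vanishes on every term.

*No mixture is preferred to $\alpha$.* Suppose that $\alpha'$ is admissible for $S'$ and preferred to $\alpha$. Its cost is at most $J^*$, so its columns and suitable slacks represent $b_0$. By (∗) with $t=0$, the vector $o_0$ does not occur. The two costs are therefore equal.

Let $(i,z)$ be the first pair where the mixtures differ, so that $\alpha'(i,z)>\alpha(i,z)$. Both give agent $i$ total weight one, so $\alpha$ has an atom of agent $i$ strictly after $(i,z)$. Let $t$ be the first index for which $(i_t,z_t)$ does not precede $(i,z)$. Then $i_t=i$.

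Subtracting the common earlier atoms gives a representation of $b_t$ in which $a(i,z)$ has positive weight. By (∗) and (5), $z_t\preceq_iz$, and hence $z=z_t$. It follows that $i_{t+1}=i$. Subtracting $\alpha_ta_t$ now gives a representation of $b_{t+1}$ in which $a_t$ still has positive weight. By (∗), $\pi_{t+1}(a_t)=0$, contradicting $a_t\notin F_{t+1}$.

Thus $\alpha$ is the most preferred mixture for every such $S'$, including $S$. ∎

*From sublists to certificates.* We use a subsampling argument in the tradition of Clarkson and Shor (1989), Bousquet et al. (2020) and Berger (2025). Like the analysis of Garatti et al. (2026), it treats the agents jointly. We give the proof because our programs may be degenerate. For $0<\Phi<1$, define

$$\varepsilon(\Phi,\beta)=\frac1{1-\Phi}\left(\sqrt\Phi+\sqrt{\frac{\ln(1/\beta)}{N_{\min}}}\right)^2 .$$

**Lemma 3.** Let a rule map datasets to finite sets $Z_i\subseteq C_i$. Suppose that every $S$ of sizes $N_1,\dots,N_m$ has sublists $B_i$ with $\sum_i|B_i|/N_i\le\Phi<1$, such that the output is unchanged whenever $B_i\subseteq S'_i\subseteq S_i$ for all $i$. Put

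$$U_i=\mathbb P\{\delta:Z_i\not\subseteq X_i(\delta)\},\qquad U=\sum_iU_i .$$

Then $\mathbb EU\le\Phi/(1-\Phi)$, and $U\le\varepsilon(\Phi,\beta)$ with probability at least $1-\beta$.

**Proof.** Fix $\theta\in(0,1)$. Delete each scenario of agent $i$ independently with probability $\theta_i=\theta N_{\min}/N_i$. Let $H_i$ be the number deleted and $S'$ the remaining data. Let $E$ be the event that, for every $i$, all points of $Z_i(S')$ satisfy the deleted scenarios of agent $i$. Define

$$Y=\mathbf 1_E\exp\Big(\sum_iH_iU_i(S')\Big).$$

Given the deleted positions and $S'$, the mean of $Y$ is $\prod_i[(1-U_i(S'))e^{U_i(S')}]^{H_i}\le1$. Hence $\mathbb EY\le1$.

Now condition on $S$ and put $d_i=|B_i|$. If no scenario in any $B_i$ is deleted, the output is unchanged and $E$ occurs. Jensen's inequality on this event gives

$$\mathbb E[Y\mid S]\ge\prod_i(1-\theta_i)^{d_i}\exp\Big(\sum_i\theta_i(N_i-d_i)U_i(S)\Big).$$

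Since $d_i/N_i\le\Phi$ and $-\ln(1-\theta_i)\le\theta_i/(1-\theta)$, we obtain

$$\mathbb E\exp\left(\theta N_{\min}\Big[(1-\Phi)U-\frac{\Phi}{1-\theta}\Big]\right)\le1 .$$

Jensen's inequality and $\theta\downarrow0$ give the bound on the mean. By Markov's inequality, with probability at least $1-\beta$,

$$(1-\Phi)U\le\frac\Phi{1-\theta}+\frac{\ln(1/\beta)}{\theta N_{\min}}.$$

Choosing $\theta$ to minimize the right-hand side completes the proof. ∎

The levels that can be certified are governed by

$$\Phi_a=\max\Big\{\sum_i\frac{k_in_i}{N_i}:\ k_1,\dots,k_m\text{ integers satisfying (4)}\Big\},\qquad \Phi_b=(p+1)\sum_i\frac{n_i}{N_i}.$$

**Theorem 2.** Let Assumption 1 hold.

**(a)** The decision $x^*$ of $\alpha^*(S)$ is optimal and price-based. If $\Phi_a<1$, then $\mathbb EV(x^*)\le\Phi_a/(1-\Phi_a)$ and, for all $\beta\in(0,1)$,

$$\mathbb P^N\{V(x^*)\le\varepsilon(\Phi_a,\beta)\}\ge1-\beta .$$

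**(b)** There is a rule returning an optimal synchronized decision for which the same bounds hold with $\Phi_b$ in place of $\Phi_a$.

**Proof.** For (a), let $Z_i$ consist of the points used by agent $i$ in $\alpha^*(S)$. Convexity gives $V(x^*)\le U$, and Lemmas 2 and 3 apply.

For (b), repeat the proof of Lemma 2 for a single agent with local set $\prod_iC_i$, cost $\sum_if_i$ and consumption $\sum_ig_i$. Order its points by $(h_1(x_1),x_1,\dots,h_m(x_m),x_m)$. There are at most $p+1$ atoms, each of the form $(r_1(\lambda_t),\dots,r_m(\lambda_t))$. The lexicographic problem defining an atom separates across the original agents, so Lemma 1 can be applied to each of them. This gives $|B_i|\le(p+1)n_i$. Apply Lemma 3 with $Z_i$ the set of $i$-th components of the atoms. ∎

The two theorems together determine the best possible guarantee.

**Corollary 1.** Consider the worst case over programs satisfying Assumption 1 and over $\mathbb P$.

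1. For all $m,p,n_i,N_i$, the least worst-case expected violation among rules returning optimal price-based decisions lies between $\frac1{25}\min\{1,\Phi_a\}$ and $2\min\{1,\Phi_a\}$.

2. Let $n_i=n$ and $N_i=\bar N$, and fix $\beta\in(0,1/2)$. Let $\varepsilon_a$ and $\varepsilon_b$ be the infima of the levels certifiable with confidence $1-\beta$ by rules returning optimal price-based and synchronized decisions, respectively. Along any sequence of parameters,

$$\varepsilon_a\sim\frac{(m+p)n}{\bar N}\quad\text{if this ratio tends to }0\text{ and }\frac n{1+p/m}\to\infty,$$

$$\varepsilon_b\sim\frac{m(p+1)n}{\bar N}\quad\text{if this ratio tends to }0\text{ and }\frac n{p+1}\to\infty.$$

**Proof.** For part 1, let $(k_i)$ attain $\Phi_a$ and set $k_i'=\min\{k_i,\max\{1,\lfloor n_i/4\rfloor\}\}$. If $n_i\ge8$, then $k_i'\ge k_i/6$ and $D(n_i,k_i')\ge k_i'n_i/2$. If $n_i\le7$, then $D(n_i,k_i')=n_i\ge k_in_i/8$. Theorem 1(a) therefore applies with $\Psi\ge\Phi_a/24$, which gives the lower bound. The upper bound follows from Theorem 2(a) when $\Phi_a\le1/2$, and is trivial otherwise.

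For part 2, choose $k_i\le\lceil1+p/m\rceil$ with sum $m+p$ in case (a), and $k_i=p+1$ in case (b). In each case, with $\Phi$ the corresponding level, $\Psi\sim\Phi\to0$ and $\bar N\Phi\to\infty$. Both $\varepsilon(\Phi,\beta)$ and the level in (2) are then asymptotic to $\Phi$. Since $1-\beta>\beta$, no level below the one in (2) can be certified. ∎

**Remark 1** (global tie-break). For the lexicographically first optimum of $\mathrm P_N$, apply the argument of Lemma 1 to one agent at a time. Take $L$ to be the projection on $x_i$ of the better points satisfying all other remaining constraints. This gives $|B_i|\le n_i$, the support-rank bound of Schildbach et al. (2013). Lemma 3 then holds with $\Phi=\sum_in_i/N_i$, which is the first row of the table.

## 3. APPLICATION TO DISTRIBUTED OPTIMIZATION

*i) Dual decomposition with averaging.* In the algorithm of Falsone et al. (2017), agent $i$ responds to a local price estimate and keeps a running average of its responses. Suppose that it breaks local ties as in Section 2. The averages are then price-based. If all communication weights equal $1/m$, the price estimates coincide and the averages are synchronized.

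Our example satisfies Slater's condition, since weights $y_{i,l}>1/k_i$ for $l<k_i$ make the coupling inequalities strict. Under the network and step-size assumptions of that paper, its Theorem 2 shows that the distance of the averages from the optimal set tends to zero. They are eventually $\gamma$-optimal. Theorem 1(a) thus applies on every such network, and Theorem 1(b) applies with uniform weights.

For instance, take $m=2$, $n_i=1000$, $p=98$, $N_i=10^6$ and $\beta=10^{-5}$. With $\beta_i=\beta/2$, the level (1) is below $1.6\%$. In the program of Theorem 1(a) with $k_i=50$, every optimal price-based decision has violation above $8.0\%$ with probability at least $1-10^{-5}$. The rule of Theorem 2(a) certifies $11.4\%$ for all programs of this size satisfying Assumption 1.

*ii) Dantzig–Wolfe decomposition.* A master problem with one convexity row per agent returns price-based decisions. A master problem with a single aggregated row returns synchronized ones. In the regime of Corollary 1, aggregation multiplies the best violation level by $m(p+1)/(m+p)$, which approaches $p+1$ for many agents.

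The mixture $\alpha^*$ is supported on responses. It can therefore be computed from the agents' ordered lists of response costs and consumptions, without exchanging scenarios. We make no claim about the efficiency of this computation.

*iii) Finite sets of prices.* If $\mathrm P_N$ has a unique optimum, (1) applies to it. Uniqueness does not, however, protect an approximate solution computed from a finite set of prices.

**Proposition 1.** Consider the program and the constant $\gamma$ of Theorem 1, with $h_i=\|\cdot\|^2$. For every finite $\Lambda\subset\mathbb R^p_+$ and all sufficiently small $\rho>0$, the strongly convex costs $f_i+\rho\|x_i\|^2$ give the same responses to prices in $\Lambda$, for all datasets. The conclusions of Theorem 1 hold for the $\gamma/2$-optimal decisions of the new program that are formed, as in (a) or (b) respectively, from responses to $\Lambda$.

**Proof.** This is exact regularization (Mangasarian and Meyer, 1979). Let $\ell=f_i+\lambda^\top g_i$ and $r=r_i(\lambda)$. The derivative of the new Lagrangian at $r$ towards a vertex $z$ of $C_i$ is

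$$\ell(z)-\ell(r)+2\rho\,r^\top(z-r).$$

If $\ell(z)=\ell(r)$, this is nonnegative because $r$ has least norm among the minimizers of $\ell$. Otherwise it is positive for small $\rho$. There are finitely many cases, so one threshold for $\rho$ serves for all.

Take $\rho$ also so small that $\rho\sum_i\|x_i\|^2\le\gamma/2$ on $\prod_iX_i^0$. A $\gamma/2$-optimal decision of the new program is then $\gamma$-optimal for the original one. ∎

With fixed weights, step sizes and initial prices, the first $T$ iterations of the algorithm in i) visit finitely many prices over all datasets of the example. For every sufficiently large $T$, the lower bound therefore holds at iteration $T$ on a strongly convex program, which depends on $T$.

Finite price sets also allow an upper bound beyond linear programs.

**Proposition 2.** Let $f_i$ and the entries of $g_i$ be real-valued convex functions. Let $X_i^0$ and $X_i(\delta)$ be compact and convex, with $C_i$ always nonempty. Fix a nonempty finite $\Lambda\subset\mathbb R^p_+$ before sampling, and suppose $\Phi_a<1$. With probability at least $1-\beta$,

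$$V(x)\le\varepsilon\big(\Phi_a,\ \beta\,(2|\Lambda|)^{-(m+p)}\big)$$

simultaneously for all $x$ in which each $x_i$ is a convex combination of $k_i$ responses to prices in $\Lambda$, with $\sum_ik_i\le m+p$.

**Proof.** By Carathéodory's theorem we may assume (4). There are at most $\binom{m+p}p|\Lambda|^{m+p}\le(2|\Lambda|)^{m+p}$ choices of the numbers $k_i$ and the prices. For a fixed choice, let $Z_i$ be the set of corresponding responses. Lemma 1 does not use linearity, and it gives $|B_i|\le k_in_i$. Apply Lemma 3 and a union bound. ∎

Any running average can be brought to this form by taking a basic optimal solution of the master problem over the responses it has used. This increases neither the averaged cost nor the averaged total consumption. In the regime given for $\varepsilon_a$ in Corollary 1, if $\ln|\Lambda|=o(n)$, the certified level is again $(m+p)n/\bar N$ to first order.

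## 4. CONCLUDING REMARKS

The number of coupling constraints does not enter the certificate of a centrally selected optimum. It does enter the best certificate for a decision recovered from price responses with fixed convex tie-breaks. For linear programs in the regimes of Corollary 1, each response that must be mixed costs as many scenarios as an additional agent.

Several questions remain. The sharp constant is open when an agent mixes a number of responses comparable to its dimension. Our example uses polytopes with exponentially many vertices, and constraints with short descriptions may admit better bounds. For nonlinear programs, our upper bound covers only finite price sets. Methods that add a primal proximal term to the local problems, such as ADMM, lie outside the class studied here.
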